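# The Probability Flow ODE Sampler in Finite Precision: A Sharp Theory for Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total-variation (TV) guarantees for the probability flow ODE sampler are proved in real arithmetic, and the standard example of their failure is a single rounding operation. We ask what remains of them when every iterate is rounded to a grid. With stochastic rounding, we show that the $\widetilde O(d/T)$ rate for $T$ steps in $\mathbb R^d$ survives, as does stability to score errors. The guarantee holds at the full resolution of the grid and needs no smoothness of the target. A fixed grid whose spacing is $\delta$ times the final noise level adds an error of $\widetilde O(d\delta)$, and we prove a matching lower bound. In the worst case, accuracy $\varepsilon$ therefore takes $\log_2(d/\varepsilon)$ bits below the noise level, up to an additive $O(\log\log T)$. Deterministic rounding can have TV error close to one at every precision.

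## 1 Introduction

A diffusion model generates a sample by undoing, in $T$ steps, a process that turns data into noise. The probability flow ODE sampler (Song et al., 2021) does so through maps $Y_{t-1}=\Phi_t(Y_t)$ built from estimated scores. For targets in $\mathbb R^d$ with polynomially bounded support and for $T\gtrsim d^2\log^5T$, Li, Wei, Chi and Chen (2024) proved that its TV error is
$$\widetilde O\big(d/T+\sqrt d\,\varepsilon_{\mathsf{score}}+d\,\varepsilon_{\mathsf{Jacobi}}\big).$$
Here $\varepsilon_{\mathsf{score}}$ and $\varepsilon_{\mathsf{Jacobi}}$ measure the errors in the scores and in their Jacobians. To explain the last term, they construct an arbitrarily small score error that appends the map $y\mapsto L\lfloor y/L\rfloor$ to one step. The output becomes discrete, and the TV error equals one.

That counterexample is a rounding operation, and a computer performs one at every step. It is natural to compare a discrete output with the target rounded to the same grid, which leads to our question:

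> *Does the convergence theorem survive when every iterate is rounded, and how many bits does it take?*

Making $L$ small does not settle this. Apply $k\mapsto(1+a)k$ to the integers, with $a>0$ small, and round to the nearest integer. About a fraction $a$ of the sites receive nothing. This defect is of first order in the step size and does not depend on the spacing, so its sum over all steps does not vanish. Following individual trajectories instead leads to Grönwall factors exponential in the Lipschitz constant of the score.

**This paper.** We study *stochastic rounding*, which sends a number to one of its two neighboring grid points so as to preserve its mean. In the example above, every site then receives mass at least $1-a$. The ideal mass is $1/(1+a)$, so the defect is of second order. We prove that this cancellation persists for the nonlinear, high-dimensional maps of the sampler.

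- *The rate survives.* Theorem 1 gives the bound above for the rounded sampler, with one additional term for the grid.
- *A sharp bit count.* On a fixed grid, the additional term is $\widetilde O(d\delta)$. Theorem 2 shows that it cannot be improved beyond logarithms.
- *Deterministic rounding fails.* Theorem 2 also shows that no deterministic rule has such a guarantee.
- *A guarantee without Jacobians.* On a grid proportional to the noise level, stochastic rounding tolerates completely irregular score errors of polynomially small size (Theorem 3).

The main difficulty is that $d$ rounding decisions interact through the Jacobian of the update. We write the mass arriving at a grid point as a weighted count of equilibria of a random threshold network. A degree argument shows that equilibria can be lost only through *cycles* of interactions. Their total weight is bounded by a squared Frobenius norm, the same quantity that controls the discretization error in Li et al. (2024).

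**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the spectral and Frobenius norms, and $\nabla f$ for a gradient or Jacobian. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constants $c_0,c_1,c_R$ introduced below. The notation $\widetilde O$ also hides logarithms.

## 2 Preliminaries

### 2.1 The probability flow ODE

Given learning rates $\beta_t$, set $\alpha_t=1-\beta_t$, $\overline\alpha_t=\prod_{k\le t}\alpha_k$ and $\sigma_t^2=1-\overline\alpha_t$. The forward process has marginals
$$X_t\overset{\mathrm d}=\sqrt{\overline\alpha_t}X_0+\sigma_tZ,\qquad X_0\sim p_{\mathsf{data}},\quad Z\sim\mathcal N(0,I),$$
with $X_0$ and $Z$ independent. Let $q_t$ be the density of $X_t$ and $s_t^\star=\nabla\log q_t$ its score. Given an estimate $s_t$, one step of the sampler is
$$\Phi_t(x)=\frac1{\sqrt{\alpha_t}}\Big(x+\frac{\beta_t}2s_t(x)\Big).$$

### 2.2 Rounding

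The iterate at time $t$ is stored on the grid $L_t\mathbb Z^d$. For a precision parameter $0<\delta\le1$, we consider two formats:
$$\text{fixed grid: }L_t=\delta\sigma_1,\qquad\qquad\text{noise-scaled grid: }L_t=\delta\sigma_t.$$
Let $Y_T$ be the grid point nearest to a standard Gaussian vector. The *stochastically rounded sampler* is
$$Y_{t-1}=L_{t-1}\big\lfloor\Phi_t(Y_t)/L_{t-1}+\omega_t\big\rfloor,\qquad t=T,\dots,2. \tag{1}$$
The floor acts coordinatewise, and the $\omega_t$ are independent and uniform on $[0,1)^d$. Let $p_t$ be the law of $Y_t$, and let $\overline q_t$ be the law of the grid point nearest to $X_t$.

With $K(a)=(1-|a|)_+$, stochastic rounding satisfies
$$\mathbb P(\lfloor z+\omega\rfloor=j)=\prod_iK(z_i-j_i),\qquad \mathbb P(\lfloor z+\omega\rfloor\ne\lfloor z'+\omega\rfloor)\le\|z-z'\|_1. \tag{2}$$

## 3 Convergence theory for the rounded sampler

### 3.1 Assumptions and learning rates

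**Score estimates.** Write $e_t=s_t-s_t^\star$.

**Assumption 1.** $\frac1T\sum_t\mathbb E\|e_t(X_t)\|_2^2\le\varepsilon_{\mathsf{score}}^2$.

**Assumption 2.** Each $s_t$ is continuously differentiable, and
$$\frac1T\sum_t\mathbb E\sup_{\|x-X_t\|_\infty\le3L_t}\|\nabla e_t(x)\|\le\varepsilon_{\mathsf{Jacobi}}.$$

These are the assumptions of Li et al. (2024), except for the supremum over a few grid cells. Some modification is needed because (1) evaluates $s_t$ only on a null set.

**Target data distributions.** We assume only that $\|X_0\|_2\le T^{c_R}$ almost surely, for an arbitrary constant $c_R>0$.

**Learning rate schedule.** We use their schedule:
$$\beta_1=T^{-c_0},\qquad\beta_t=\frac{c_1\log T}T\min\Big\{\beta_1\Big(1+\frac{c_1\log T}T\Big)^t,\,1\Big\}\quad(t\ge2).$$
Here $c_0\ge\max\{2,2c_R\}$, the constant $c_1$ is large relative to $c_0$, and $T$ exceeds a large constant.

### 3.2 Main results

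**Theorem 1.** *Under Assumptions 1 and 2, the sampler (1) satisfies*
$$\mathsf{TV}(p_1,\overline q_1)\lesssim\frac{d\log^2T}T+\varepsilon_{\mathsf{round}}+\sqrt{d\log^3T}\,\varepsilon_{\mathsf{score}}+d(\log T)\,\varepsilon_{\mathsf{Jacobi}},$$
*where*
$$\varepsilon_{\mathsf{round}}=\begin{cases}d\delta\log^{5/2}T&\text{on the fixed grid},\\ d\delta\log^{5/2}T+dT\delta^2\log T&\text{on the noise-scaled grid}.\end{cases}$$

Both the dependence on $\delta$ and the randomness of the rounding are needed.

**Theorem 2.**

*(a) There is a constant $\delta_0>0$ with the following property. For $X_0=0$, exact scores, the fixed grid and every $\delta\le\delta_0$, the sampler (1) has $\mathsf{TV}(p_1,\overline q_1)\gtrsim\min\{1,d\delta\}$.*

*(b) Let $X_0$ be uniform on $[-20,20]^d$, and replace the rounding in (1) by any deterministic rule. In either format, for all $\delta\le1$ and all score estimates, $\mathsf{TV}(p_1,\overline q_1)\ge1-2e^{-d/2}$.*

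**Iteration and bit complexity.** With exact scores, accuracy $\varepsilon$ is reached with $\widetilde O(d/\varepsilon)$ steps and
$$\log_2(1/\delta)=\log_2(d/\varepsilon)+O(\log\log T)$$
bits below the final noise level. For small $\varepsilon$, Theorem 2(a) shows that $\log_2(d/\varepsilon)-O(1)$ bits are necessary among fixed grids with $\delta\le\delta_0$.

The fixed-grid term depends on $T$ only logarithmically. It thus covers runs whose last updates are far smaller than one cell, which rounding to nearest would discard.

Real numbers are not needed within a step either. Truncating $\omega_t$ to $b$ bits, and computing $\Phi_t$ to within $2^{-b}$ cells per coordinate, changes the output law by at most $2dT2^{-b}$ in TV.

**Stability.** The score terms in Theorem 1 do not deteriorate as the grid is refined. For fixed estimates, the supremum in Assumption 2 can be dropped in the limit $\delta\to0$ (Section 5.2). If we instead allow a dependence on $\delta$, Assumption 2 can be removed altogether.

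**Theorem 3.** *Use the noise-scaled grid, and let each $s_t$ be an arbitrary function on it. If $\frac1T\sum_t\mathbb E_{\overline q_t}\|e_t\|_2^2\le\varepsilon_{\mathsf{grid}}^2$, then*
$$\mathsf{TV}(p_1,\overline q_1)\lesssim\frac{d\log^2T}T+\varepsilon_{\mathsf{round}}+\frac{\sqrt d\log T}{\delta}\,\varepsilon_{\mathsf{grid}}.$$
*In particular, $\delta=1/T$ gives error $\widetilde O(d/T)$ whenever $\varepsilon_{\mathsf{grid}}\le\sqrt d/T^2$.*

**Comparisons to previous works.**

- Li et al. (2024) prove the rate $d\log^4T/T$ in real arithmetic. For the closely related DDIM sampler, Liang, Huang and Chen (2025) remove the condition $T\gtrsim d^2\log^5T$ and adapt to intrinsic dimension. Aghapour and Bayraktar (2026) obtain rate-distortion bounds in TV. These analyses change variables between densities and do not apply to (1). Our contribution is the treatment of rounding, not the improved logarithms.
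- Huang, Huang and Lin (2024) avoid Jacobian accuracy by assuming derivative bounds on the estimate. Theorem 3 assumes no regularity, but it uses the randomness of the rounding.

To our knowledge, Theorem 1 is the first TV guarantee for this sampler with rounded iterates.

## 4 Other related works

**Error propagation in diffusion models.** R. Li, Di and Gu (2024) and Zhou (2026) give further examples in which small score errors defeat deterministic samplers. Brosse and Dalalyan (2026) study how later steps amplify local errors. Gao and Jiao (2026) construct targets whose typical trajectories meet normalized score Jacobians of norm $\Omega(d)$. Ryu, Salzmann and Javed (2026) correct for quantization of the network using a statistical model of its error.

**Rounding and dynamics.** Croci et al. (2022) survey stochastic rounding. Its error is unbiased but not independent of the input (Gray and Stockham, 1993), so it cannot be treated as independent additive noise. Guihéneuf (2019) studies how deterministic rounding of smooth maps destroys injectivity. When updates are smaller than a cell, (1) is an upwind scheme, a class analyzed through Markov chains by Delarue and Lagoutière (2011).

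## 5 Analysis

### 5.1 Preliminary facts

**Properties of the learning rates.** Let $h_t=\beta_t/\sigma_t^2$. Section 5.1 of Li et al. (2024) shows that $h_t\le4c_1\log T/T$ for $t\ge2$. It also gives $\mathsf{TV}(q_T,\mathcal N(0,I))\lesssim T^{-100}$ when $d\le T$. Moreover,
$$\sigma_t^2\le\min\Big\{1,\sum_{k\le t}\beta_k\Big\}\le\min\Big\{1,\beta_1\Big(1+\frac{c_1\log T}T\Big)^{t+1}\Big\},$$
so $h_t\asymp\log T/T$.

Put $\ell=20\sqrt{\log T}$. For a sufficiently small constant $c_*$, we may assume
$$d\ell^2\max_{t\ge2}h_t+d\delta\ell^5\le c_*, \tag{3}$$
since Theorems 1 and 3 are otherwise trivial. In particular, $d\le T$.

**One step in grid units.** Fix $t\ge2$. Write $h=h_t$, $\delta_t=L_t/\sigma_t\le\delta$ and $\gamma=L_t/(\sqrt{\alpha_t}L_{t-1})$. The identity $\alpha_t\sigma_{t-1}^2=(1-h)\sigma_t^2$ gives $1\le\gamma\le(1-h)^{-1/2}$ in both formats. With $\overline X_0=\sqrt{\overline\alpha_t}X_0/L_t$, it also gives
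$$X:=\frac{X_t}{L_t}=\overline X_0+\frac Z{\delta_t},\qquad\frac{X_{t-1}}{L_{t-1}}\overset{\mathrm d}=\gamma\Big(\overline X_0+\frac{\sqrt{1-h}\,Z}{\delta_t}\Big). \tag{4}$$
Denote the densities of these two vectors by $q$ and $q'$. Using the subscript $x$ for conditioning on $X=x$, define
$$m(x)=\mathbb E_xZ,\qquad\Sigma(x)=\mathrm{Cov}_x(Z),\qquad V(x)=\mathrm{Var}_x\big(\|Z\|_2^2-Z^\top m(x)\big),$$
$$\Gamma=\Gamma_t=d+\|m\|_2^2+\|\Sigma\|_{\mathrm F}^2+V.$$
Differentiation gives
$$\nabla\log q=-\delta_tm,\qquad\nabla^2\log q=\delta_t^2(\Sigma-I)\succeq-\delta_t^2I. \tag{5}$$

**Properties of the posterior.** Let $\kappa=\|Z\|_\infty$, and call $x$ *typical* if $\mathbb E_xe^{\kappa^2/4}\le T^{12}$. Since $\mathbb Ee^{\kappa^2/4}\le\sqrt2d$, the vector $X$ is typical with probability $1-O(T^{-11})$. Write $B(x)=x+[-3,3]^d$.

**Lemma 1.** *Let $x$ be typical. Then $\mathbb E_ye^{\kappa^2/5}\lesssim T^{12}$ for all $y\in B(x)$. On $B(x)$, for all indices,*
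$$|m_i|\lesssim\ell,\qquad|\Sigma_{il}|\lesssim\ell^2,\qquad|\partial_k\Sigma_{il}|\lesssim\delta_t\ell^3,\qquad|\partial_k^2\Sigma_{il}|\lesssim\delta_t^2\ell^4. \tag{6}$$
*Moreover, $\sum_{i,l}\sup_{B(x)}\Sigma_{il}^2+\sup_{B(x)}\Gamma\lesssim\Gamma(x)$.*

**Lemma 2.** $\sum_{t=2}^Th_t\,\mathbb E\Gamma_t\lesssim d\log T$.

The covariance part of Lemma 2 is known (Benton et al., 2024; Li et al., 2024, Lemma 2). We include a short proof.

**Random threshold networks.** For each $i$, let $P_i(\cdot\,|\,z)$ be a distribution on $\{-1,0,1\}$ depending on $z\in[-1,1]^d$. Its thresholds are $\tau_i^-(z)=P_i(-1|z)$ and $\tau_i^+(z)=1-P_i(1|z)$. Given $\omega\in[0,1]^d$, call $z$ an *equilibrium* if, for every $i$,
$$\begin{aligned}\omega_i<\tau_i^-(z)&\Rightarrow z_i=-1,&\qquad\omega_i>\tau_i^-(z)&\Rightarrow z_i\ge0,\\ \omega_i<\tau_i^+(z)&\Rightarrow z_i\le0,&\omega_i>\tau_i^+(z)&\Rightarrow z_i=1.\end{aligned} \tag{7}$$
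For uniform $\omega$, an integer point $k$ is an equilibrium with probability $\prod_iP_i(k_i|k)$.

**Lemma 3.** *Suppose that $\tau_i^\pm$ are $M_{il}$-Lipschitz in $z_l$, where $M_{ii}=0$ and $\|M\|_{\mathrm F}$ is below a small absolute constant. For uniform $\omega$, the probability that a non-integer equilibrium exists is $O(\|M\|_{\mathrm F}^2)$.*

This is a quantitative relative of the fact that acyclic networks have a fixed point (Robert, 1986). Lemmas 1–3 are proved in Appendix A.

### 5.2 Main steps for the proof of Theorem 1

Lemmas 4–6 below are proved in Appendix B.

**Preparation.** In grid units, the update before rounding is
$$\Psi(x)=\frac{\Phi_t(L_tx)}{L_{t-1}}=\gamma\Big(x-\frac h{2\delta_t}m(x)+w(x)\Big),\qquad w(x)=\frac{\beta_t}{2L_t}e_t(L_tx).$$
Let $u(x)=\Psi(x)-x$. Then $\nabla u=A+\gamma\nabla w$, where
$$A=(\gamma-1)I+\frac{\gamma h}2(\Sigma-I).$$
Define $W=\log q-\operatorname{tr}A$ and $\lambda(x)=\sup_{B(x)}\|\nabla w\|$. The local error is
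$$\eta(x)=(h^2+h\delta\ell^3)\Gamma(x)+\ell\sqrt d\,\delta_t\|w(x)\|_2+d\lambda(x)+\delta_t^2\ell^2\min\{d,\|u(x)\|_1\}. \tag{8}$$
Call $x$ *regular* if it is typical and the two middle terms of (8) sum to at most $c_*$. For regular $x$, put
$$D_{il}=\sup_{B(x)}|A_{il}|+2\lambda(x)+h\mathbf 1\{i=l\}.$$
Then $|\partial_lu_i|\le D_{il}$ on $B(x)$. By Lemma 1 and (3),
$$\|D\|_{\mathrm F}^2\lesssim h^2\Gamma(x)+d^2\lambda(x)^2,\qquad\|D\|_{\mathrm F}+\max_i\sum_lD_{il}\lesssim c_*. \tag{9}$$

**Step 1: reducing to one step.** Identify every grid with $\mathbb Z^d$, and let $\nu_t(k)=L_t^dq_t(L_tk)$. By (5) and Jensen's inequality on a cell,
$$\overline q_t(k)\ge e^{-d\delta^2/24}\nu_t(k). \tag{10}$$
Apply the trapezoidal estimate $|\sum_k\varphi(k)-\int\varphi|\le\frac18\int|\varphi''|$ to each one-dimensional Gaussian factor. This gives $\sum_k\nu_t(k)\ge1-d\delta^2$. Together with (10), it yields $\|\nu_t-\overline q_t\|_1\lesssim d\delta^2$. Both facts also hold for $t=1$.

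By (2), one step of (1) sends $\nu_t$ to
$$r(j)=\sum_{k\in\mathbb Z^d}q(k)\prod_iK(\Psi_i(k)-j_i),$$
whereas $\nu_{t-1}(j)=q'(j)$. Set $\Delta_t=\sum_j(q'(j)-r(j))_+$. A Markov kernel cannot increase the mass of the positive part of a signed measure, so
$$\sum_j(\nu_{t-1}-p_{t-1})_+(j)\le\Delta_t+\sum_k(\nu_t-p_t)_+(k).$$
Iterating, we obtain
$$\mathsf{TV}(p_1,\overline q_1)\le\sum_{t=2}^T\Delta_t+O(d\delta^2+T^{-100}). \tag{11}$$

**Step 2: computing the target mass.**

**Lemma 4.** *If $x$ is regular and $y\in B(x)$, then $\log q'(\Psi(y))=W(y)+O(\eta(x))$.*

**Step 3: bounding the delivered mass from below.** This is the central estimate.

**Lemma 5.** *Let $x$ be regular, and let $j\in\mathbb Z^d$ satisfy $\|\Psi(x)-j\|_\infty\le1/2$. There is $y\in B(x)$ with $\Psi(y)=j$ and*
$$r(j)\ge\big(1-O(\eta(x))\big)e^{W(y)}.$$

Together, Lemmas 4 and 5 show that $(1-r(j)/q'(j))_+\lesssim\eta(x)$.

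**Step 4: summing over the grid.** We must check that the images of regular points cover most of $q'$. The learned map need not be injective, so we use the following lemma.

**Lemma 6.** *The map $\Psi$ is injective on a set $G$ of regular points such that $\mathbb P(X\text{ is regular},\,X\notin G)\lesssim\sqrt d\,\mathbb E\|\nabla w(X)\|$.*

For $x\in G$, the power series of $\log\det$ and (9) give $\log\det\nabla\Psi(x)=\operatorname{tr}A(x)+O(\eta(x))$. By Lemma 4,
$$q'(\Psi(x))\det\nabla\Psi(x)\ge\big(1-O(\eta(x))\big)q(x).$$
Let $f$ equal $(1-r(j)/q'(j))_+$ on the unit cell centered at $j$. Using (10) and then changing variables on $G$,
$$\begin{aligned}\Delta_t\lesssim\int q'f&\le1-\int_Gq'(\Psi)\,(1-f(\Psi))\det\nabla\Psi\\ &\lesssim\mathbb E\min\{1,\eta(X)\}+\sqrt d\,\mathbb E\|\nabla w(X)\|.\end{aligned} \tag{12}$$
In the last step, we bounded the probability of irregular points by Markov's inequality and used $T^{-11}\lesssim h^2\le\eta$.

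**Step 5: putting the pieces together.** By (12), $\Delta_t\lesssim\mathbb E\eta(X)$. We sum the four terms of (8) over $t$.

By Lemma 2, the first contributes $O(d\log^2T/T+d\delta\log^{5/2}T)$. Since $\delta_tw=h\sigma_te_t/2$, the second contributes $O(\sqrt{d\log^3T}\,\varepsilon_{\mathsf{score}})$. Since $\nabla w=\beta_t\nabla e_t/2$, the third contributes $O(d(\log T)\varepsilon_{\mathsf{Jacobi}})$.

The fourth contributes at most $dT\delta^2\ell^2$, which settles the noise-scaled case. On the fixed grid with spacing $L$, we have $u(X)=(\Phi_t(X_t)-X_t)/L$. Hence
$$\delta_t^2\,\mathbb E\|u(X)\|_1\lesssim h\delta_t\big(\sigma_t\mathbb E\|X_t\|_1+d+\sqrt d\,\sigma_t\mathbb E\|e_t(X_t)\|_2\big).$$
Here $\delta_t\sigma_t=\delta\sigma_1$, and $\sigma_1\mathbb E\|X_t\|_1\lesssim d$ because $c_0\ge2c_R$. After multiplying by $\ell^2$ and summing, the first two summands give $O(d\delta\log^2T)$. The last is absorbed by the score term. Substituting into (11) proves Theorem 1. ∎

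As $\delta\to0$ with the estimates fixed, dominated convergence in (12) replaces the supremum in Assumption 2 by $\|\nabla e_t(X_t)\|$. This proves the remark preceding Theorem 3.

### 5.3 Proof of Theorem 3

By (2) and (10), replacing $s_t^\star$ with $s_t$ increases $\Delta_t$ by at most
$$\sum_k\nu_t(k)\,\gamma\|w(k)\|_1\lesssim\frac{h_t\sqrt d}\delta\,\mathbb E_{\overline q_t}\|e_t\|_2.$$
Sum over $t$, add the exact-score bounds on $\Delta_t$ from Section 5.2, and apply (11). ∎

## 6 Discussion

Unbiased rounding preserves the TV theory of the probability flow ODE sampler with $\log_2(d/\varepsilon)+O(\log\log T)$ bits below the noise level. Our sharpness claim concerns this precision requirement on a fixed grid. We have not optimized the score terms.

Two questions remain open. Theorem 2(b) concerns the full resolution of the grid, and does not decide whether rounding to nearest is accurate once $O(\log T)$ trailing bits are discarded. Our grids are also uniform, whereas floating-point spacing jumps at powers of two and would need a separate argument.

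## A Proof of the preliminary facts

### A.1 Proof of Lemma 1

Let $\xi=Z-m(x)$ under the posterior at $x$. For $y\in B(x)$, put $\theta=\delta_t(y-x)$. Passing from $x$ to $y$ replaces $Z$ by $Z+\theta$ and reweights the posterior by $e^{-\theta^\top\xi}/\mathbb E_xe^{-\theta^\top\xi}$.

The denominator is at least one, and $\|m(x)\|_\infty\le\ell$. By (3), the weight is therefore $O(e^{\kappa/\ell})$. This proves $\mathbb E_ye^{\kappa^2/5}\lesssim T^{12}$. Consequently, for each fixed $n$,
$$\mathbb E_y\kappa^n\lesssim\ell^n,\qquad\mathbb E_y\big[e^{\kappa^2/10};\,\kappa>\ell\big]\lesssim T^{-28}. \tag{13}$$
An $n$-th derivative of $\Sigma_{il}$ is $(-\delta_t)^n$ times a joint cumulant of $n+2$ coordinates of $Z$. This gives (6).

For the last assertion, let $\rho=3\delta\sqrt d\ge\|\theta\|_2$. Let $\xi'$ be an independent copy of $\xi$, and put $S=\xi^\top\xi'$ and $F=1+\|\Sigma(x)\|_{\mathrm F}^2$. Then $\mathbb E_xS=0$ and $\mathbb E_xS^2\le F$. Since $\rho^2d\ell^2\lesssim1$, truncating both copies at $\kappa\le\ell$ and using (13) gives
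$$\mathbb E_x\big[S^2e^{\rho^2|S|}\big]\lesssim F.$$
For a scalar polynomial $\varphi$, expand the exponential and apply Cauchy–Schwarz:
$$\sup_{\|\theta\|_2\le\rho}\big|\mathbb E_x\varphi(\xi)e^{-\theta^\top\xi}\big|^2\le e\sum_{n\ge0}\frac{\rho^{2n}}{n!}\big\|\mathbb E_x\varphi(\xi)\xi^{\otimes n}\big\|_{\mathrm F}^2=e\,\mathbb E_x\big[\varphi(\xi)\varphi(\xi')e^{\rho^2S}\big].$$
Summing over $\varphi=\xi_i\xi_l$ shows that the squared suprema of the reweighted second moments add up to $O(F)$. Let $\mu$ be the reweighted mean of $\xi$. Summing over $\varphi=\xi_i$ gives
$$\sum_i\sup_{B(x)}\mu_i^2\lesssim\mathbb E_x\big[S(e^{\rho^2S}-1)\big]\lesssim\rho^2F.$$
Since $\rho^4F\lesssim1$, we obtain $\sum_{i,l}\sup_{B(x)}\Sigma_{il}^2\lesssim F+\rho^4F^2\lesssim F$.

Next, $m(y)=m(x)+\theta+\mu$, so $\|m(y)\|_2^2\lesssim\Gamma(x)$. Finally, $V(y)$ is the reweighted variance of
$$\|Z\|_2^2-Z^\top m(x)+Z^\top(\theta-\mu).$$
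Center this variable at its mean under $x$. The weight is bounded on $\{\kappa\le\ell\}$, so (13) gives
$$V(y)\lesssim V(x)+\|\Sigma(x)\|\,\|\theta-\mu\|_2^2+1\lesssim V(x)+d\ell^2\rho^2F+1\lesssim\Gamma(x).\qquad∎$$

### A.2 Proof of Lemma 2

We use the Gaussian divergence identity
$$\mathbb E(Z^\top\xi-\operatorname{div}\xi)^2=\mathbb E\|\xi\|_2^2+\mathbb E\operatorname{tr}\big((\nabla\xi)^2\big),$$
valid for smooth bounded fields with bounded derivative (Nualart, 2006, Section 1.3). Given $X_0$, apply it to $\xi(Z)=Z-m(\overline X_0+Z/\delta_t)$, whose Jacobian is $\Sigma$. Since $\mathbb E[Z^\top\xi\,|\,X]=\operatorname{tr}\Sigma$, it yields
$$\mathbb EV=\mathbb E\operatorname{tr}\Sigma+\mathbb E\|\Sigma\|_{\mathrm F}^2.$$
Thus $\mathbb E\Gamma\lesssim d+\mathbb E\|\Sigma\|_{\mathrm F}^2$.

Let $v_t\in[0,d]$ be the value of $\mathbb E\operatorname{tr}\Sigma$ at time $t$. The signal-to-noise ratio at time $t-1$ is $1+h'$ times that at time $t$, where $h'=h/(1-h)$. For estimating $X_0$, observing $X_{t-1}$ is therefore equivalent to observing $X_t$ and one further independent Gaussian measurement. Conditionally on $X_t$, use the best affine estimator from that measurement. This gives
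$$(1-h)v_{t-1}\le\mathbb E\operatorname{tr}\big[\Sigma(I+h'\Sigma)^{-1}\big]\le v_t-\frac h2\,\mathbb E\big[\|\Sigma\|_{\mathrm F}^2;\,X\text{ typical}\big],$$
because $h'\|\Sigma\|\le1$ at typical points.

Atypical points contribute $O((T^{-11}\mathbb E\|Z\|_2^8)^{1/2})=O(1)$ to $\mathbb E\|\Sigma\|_{\mathrm F}^2$. Sum over $t$, telescope $v_t-v_{t-1}$, and use $\sum_{t\ge2}h_t\lesssim\log T$. ∎

### A.3 Proof of Lemma 3

For $J\subseteq\{1,\dots,d\}$ and frozen values $z_{J^c}\in[-1,1]^{J^c}$, define
$$\mathcal Z_J=\sum_{k\in\{-1,0,1\}^J}\ \prod_{i\in J}P_i(k_i\,|\,k,z_{J^c}).$$
Let $\mathcal Z^*\le3^d$ be its supremum over all such choices.

Define continuous piecewise linear functions on $\mathbb R$ as follows.

- The function $\zeta$ equals $-1$, $0$ and $1$ on $(-\infty,-2]$, $[-1,1]$ and $[2,\infty)$, respectively, and is linear in between.
- The function $\chi$ equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and is linear in between.
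- The function $\psi$ is given by $\psi(s)=\operatorname{sign}(s)(|s|-2)_+$.

For $s\in\mathbb R^d$, put $z_l=\zeta(s_l)$ and
$$\Theta_i(s)=(1-\chi(s_i))\,\tau_i^-(z)+\chi(s_i)\,\tau_i^+(z)+\psi(s_i).$$
Every pair $(z,\omega)$ satisfying (7) has the form $(\zeta(s),\Theta(s))$. The map $\Theta$ is Lipschitz and at bounded distance from the identity, so it has degree one. The change-of-variables formula with degree (Fonseca and Gangbo, 1995) gives
$$\int\mathbf 1\{\Theta(s)\in[0,1]^d\}\det\nabla\Theta(s)\,\mathrm ds=1. \tag{14}$$

Split $\mathbb R^d$ according to the set $F=\{i:1<|s_i|<2\}$ of non-integer coordinates of $z$. For $l\notin F$, column $l$ of $\nabla\Theta$ vanishes off the diagonal, and its diagonal entry is nonnegative. Integrating this entry over $s_l$, subject to $\Theta_l\in[0,1]$, gives $P_l(z_l|z)$ on each of the three pieces.

The $F\times F$ block has entries bounded by $M_{il}$, so its determinant is at most the permanent $\operatorname{per}(M_F)$ in absolute value. Hence the region $F=\emptyset$ contributes exactly $\mathcal Z_{\{1,\dots,d\}}$ to (14). The absolute integral over all other regions is at most $\epsilon\mathcal Z^*$, where
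$$\epsilon=\sum_{F\ne\emptyset}2^{|F|}\operatorname{per}(M_F)\le\exp\Big(\sum_{n\ge2}\operatorname{tr}\big((2M)^n\big)\Big)-1\lesssim\|M\|_{\mathrm F}^2.$$
Here we decomposed permutations into cycles, used $M_{ii}=0$, and applied $\operatorname{tr}(M^n)\le\|M\|_{\mathrm F}^n$ for $n\ge2$.

The same argument applies to every frozen subsystem. Therefore $\mathcal Z^*\le1+\epsilon\mathcal Z^*$, and so $\mathcal Z^*\le2$. Any $\omega$ with a non-integer equilibrium lies in the image of the regions with $F\ne\emptyset$. By the area formula, such $\omega$ have total volume at most $2\epsilon$. ∎

## B Proof of auxiliary lemmas

### B.1 Proof of Lemma 4

Put $v=\delta_tw(y)$. By (3) and regularity,
$$\ell\sqrt d\,\|v\|_2\lesssim\ell\sqrt d\,\delta_t\|w(x)\|_2+\lambda(x)\lesssim\min\{1,\eta(x)\}.$$
Bayes' rule and (4) give
$$\frac{q'(\Psi(y))}{q(y)}=\gamma^{-d}(1-h)^{-d/2}\,\mathbb E_ye^U,\qquad U=\frac{\|Z\|_2^2}2-\frac{\|Z-hm(y)/2+v\|_2^2}{2(1-h)}.$$
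This is the representation used by Li et al. (2024). Evaluating $m$ and $\Sigma$ at $y$, we have
$$\mathbb E_yU=-\frac{h\operatorname{tr}\Sigma+h^2\|m\|_2^2/4+(2-h)m^\top v+\|v\|_2^2}{2(1-h)}.$$

Up to an additive constant, $U$ equals $-[h(\|Z\|_2^2-Z^\top m)+2v^\top Z]/(2(1-h))$. Thus $|U-\mathbb E_yU|\lesssim1+\kappa^2/\ell^2$. Jensen's inequality, the bound $e^a\le1+a+a^2e^{|a|}$ and (13) yield
$$0\le\log\mathbb E_ye^{U-\mathbb E_yU}\lesssim\mathrm{Var}_yU+T^{-10}\lesssim h^2V(y)+d\ell^2\|v\|_2^2+T^{-10}.$$
Lemma 1 now gives
$$\log q'(\Psi(y))=\log q(y)-d\log\gamma-\frac h2\operatorname{tr}(\Sigma-I)+O(\eta(x)).$$
The claim follows because $\operatorname{tr}A(y)=d\log\gamma+\frac h2\operatorname{tr}(\Sigma-I)+O(h^2\Gamma(x))$. ∎

### B.2 Proof of Lemma 5

Write $\lambda=\lambda(x)$.

**Step 1: locating the preimage.** By (9), the map $y\mapsto j-u(y)$ is an $\ell_\infty$-contraction of $x+[-1,1]^d$ into itself. Its fixed point $y$ satisfies $\Psi(y)=j$. Let $n$ be an integer point nearest to $y$, and let $Q=n+[-1,1]^d\subseteq B(x)$. Since $y+u(y)$ is an integer point,
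$$\|y-n\|_1\le\min\{d,\|u(y)\|_1\}\le\min\{d,\|u(x)\|_1\}+d\|D\|_{\mathrm F}. \tag{15}$$

**Step 2: removing the diagonal.** For $z\in Q$ and $s\in\{-1,0,1\}$, let $z^{i,s}$ be $z$ with its $i$-th coordinate replaced by $n_i+s$. Put
$$\phi_{i,s}(z)=\Psi_i(z^{i,s})-j_i=n_i+s-y_i+u_i(z^{i,s})-u_i(y),$$
$$N_i(z)=\sum_sK(\phi_{i,s}(z)),\qquad P_i(s|z)=\frac{K(\phi_{i,s}(z))}{N_i(z)}.$$
The numbers $P_i^0(s)=K(n_i+s-y_i)$ sum to one, and $K$ is 1-Lipschitz. Hence $N_i\asymp1$ by (9), and
$$|P_i(s|z)-P_i^0(s)|\lesssim|u_i(z)-u_i(y)|+D_{ii}. \tag{16}$$
Moreover, $P_i$ does not depend on $z_i$ and is $O(D_{il})$-Lipschitz in $z_l$. Thus Lemma 3 applies on $Q$, after translation by $n$.

Since $\phi_{i,-1}<0<\phi_{i,1}$, two adjacent values satisfy $\phi_{i,s}\le0\le\phi_{i,s+1}$. Therefore
$$N_i(z)\ge(1+\phi_{i,s})+(1-\phi_{i,s+1})=1-\big(u_i(z^{i,s+1})-u_i(z^{i,s})\big).$$
This is the one-dimensional cancellation from the introduction. With (6), it gives
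$$\log N_i(z)\ge-A_{ii}(z)-O(D_{ii}^2+h\delta\ell^3+\lambda).$$
Keeping only $k\in Q$ in the sum defining $r(j)$, we conclude that
$$r(j)\ge e^{-O(\eta(x))}\ \mathbb E_\omega\sum_{k\in Q\cap\mathbb Z^d}e^{W(k)}\,\mathbf 1\{k\text{ is an equilibrium}\}. \tag{17}$$

**Step 3: finding an equilibrium near an independent rounding.** Let $k^0(\omega)\in Q$ be given by rule (7) with the constant distributions $P_i^0$. Its coordinates are independent. Each takes two adjacent values, with mean $y_i$ and variance at most $|y_i-n_i|$.

Let $D_i$ be row $i$ of $D$, and put $b_i=\ell\|D_i\|_2$. Replace the coordinates of $y$ by those of $k^0$ one at a time, using (6) for the exact-score part of $u_i$. Bound the part coming from $w$ by its Lipschitz constant. This gives
$$|\mathbb Eu_i(k^0)-u_i(y)|\lesssim dh\delta\ell^3+\sqrt d\,\lambda\lesssim\|D_i\|_2.$$
By McDiarmid's inequality, with probability $1-O(T^{-10})$,
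$$|u_i(k^0)-u_i(y)|\lesssim b_i\quad\text{for all }i. \tag{18}$$

For a large constant $C_1$, let $a\ge0$ solve $a=C_1(b+Da)$. For small $c_*$, the Neumann series converges by (9), and
$$\|a\|_1\le\sqrt d\,\|a\|_2\lesssim\ell\sqrt d\,\|D\|_{\mathrm F}.$$
Let $\mathcal I$ be the set of indices $l$ for which $\omega_l$ is within $a_l$ of a threshold of $P_l^0$. The events $\{l\in\mathcal I\}$ are independent and have probabilities at most $4a_l$. By Hoeffding's inequality, with probability $1-O(T^{-10})$,
$$\sum_{l\in\mathcal I}D_{il}\le4(Da)_i+b_i\quad\text{for all }i. \tag{19}$$

Assume (18) and (19), and let $Q_\omega=\{z\in Q:z_l=k^0_l\text{ for }l\notin\mathcal I\}$. For $z\in Q_\omega$, (16) shows that the thresholds of $P_i(\cdot|z)$ and $P_i^0$ differ by $O(b_i+(Da)_i)$. The implied constant does not depend on $C_1$, so for large $C_1$ the difference is at most $a_i$.

Consequently, for $i\notin\mathcal I$, the only value allowed by (7) is $k_i^0$. For every $i$, the allowed values form a nonempty interval whose graph over $z$ is closed. Kakutani's fixed point theorem therefore gives an equilibrium in $Q_\omega$.

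By Lemma 3, outside an event of probability $O(\|D\|_{\mathrm F}^2+T^{-10})=O(\eta(x))$, there is thus an *integer* equilibrium $k$ with $\|k-k^0\|_1\le2|\mathcal I|$.

**Step 4: averaging the weights.** By (3), (5) and (6), we have $|\partial_lW|\lesssim\delta_t\ell$ and $|\partial_l^2W|\lesssim\delta_t^2\ell^2$ on $Q$. For a constant $C_2$, the equilibrium from Step 3 therefore satisfies
$$W(k)-W(y)\ge\Xi:=W(k^0)-W(y)-C_2\delta_t\ell\,|\mathcal I|.$$
For every $\omega$, we have $|\Xi|\lesssim d\delta\ell\lesssim1$. Replacing coordinates one at a time again gives
$$\mathbb E\,\Xi\ge-O\big(\delta_t^2\ell^2\|y-n\|_1+\delta\ell^2\sqrt d\,\|D\|_{\mathrm F}\big)\ge-O(\eta(x)).$$
The last inequality uses (3), (15) and $\sqrt d\,\|D\|_{\mathrm F}\lesssim h\Gamma(x)+d^{3/2}\lambda$.

Since $e^\Xi$ is bounded, the exceptional event costs only $O(\eta(x))$. The expectation in (17) is thus at least
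$$e^{W(y)}\big(\mathbb Ee^\Xi-O(\eta(x))\big)\ge e^{W(y)}\big(1-O(\eta(x))\big).\qquad∎$$

### B.3 Proof of Lemma 6

The argument is of Lusin–Lipschitz type; compare Ambrosio, Bruè and Trevisan (2017) and Shaposhnikov (2019).

Put $\rho_0=1/(\delta_t\ell\sqrt d)$, and let $g\sim\mathcal N(0,I)$. For $0\le\rho\le\rho_0$, (5) gives
$$\log\frac{q(x+\rho g)}{q(x)}\ge-\frac{|m(x)^\top g|}{\ell\sqrt d}-\frac{\|g\|_2^2}{2\ell^2d}.$$
Hence, for a constant $c>0$ and every regular $x$, with probability at least $0.9$,
$$q(x+\rho g)\ge c\,q(x)\quad\text{for all }0\le\rho\le\rho_0. \tag{20}$$
Call $(x,g)$ *bad* if (20) holds and $\|w(x+\rho g)-w(x)\|_2>\rho/5$ for some $0<\rho\le\rho_0$.

Fix $g$ and $a>0$. The one-sided Hardy–Littlewood maximal inequality, applied on lines parallel to $g$, gives
$$\operatorname{vol}\{x:(x,g)\text{ is bad},\ q(x)>a\}\le5\int\|(\nabla w)g\|_2\,\mathbf 1\{q>ca\}.$$
Integrating over $a$ and averaging over $g$ shows that $\mathbb P((X,g)\text{ is bad})\lesssim\sqrt d\,\mathbb E\|\nabla w(X)\|$. Let $G$ consist of the regular $x$ with $\mathbb P_g((x,g)\text{ is bad})\le0.1$. Markov's inequality gives the required probability bound.

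Suppose that $x,x'\in G$ have the same image and that $\rho=\|x-x'\|_2>0$. The map $x\mapsto x-hm(x)/(2\delta_t)$ has Jacobian $\succeq I/2$. Therefore $\|w(x)-w(x')\|_2\ge\rho/2$, and regularity forces $\rho\le\rho_0$.

The set $\{z:\|w(z)-w(x)\|_2\le\rho/5\}$ has probability at least $0.8$ under $\mathcal N(x,\rho^2I)$, and likewise for $x'$. These two Gaussians are within $0.4$ in TV, so the two sets intersect. This gives $\|w(x)-w(x')\|_2\le2\rho/5$, a contradiction. ∎

## C Proof of Theorem 2

**Part (a).** Here $o(1)$ denotes quantities that tend to zero as $T\to\infty$ and $\delta\to0$, at any relative rate. For $X_0=0$, the coordinates evolve independently, and $\Phi_t(x)=a_tx$ with
$$a_t=\frac{1-h_t/2}{\sqrt{\alpha_t}}=\frac{\sigma_{t-1}}{\sigma_t}\big(1+O(h_t^2)\big),\qquad\prod_{t=2}^Ta_t=(1+o(1))\sigma_1.$$
Let $U_t$ be the absolute value of one coordinate of $Y_t$, in grid units. Rounding is unbiased and never crosses zero, so $\mathbb E[U_{t-1}|U_t]=a_tU_t$. If $N$ is the corresponding coordinate of the Gaussian seed, then
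$$\mu:=\mathbb E[U_1|U_T]=(1+o(1))|N|/\delta+o(1).$$
With $\pi_0=\delta/\sqrt{2\pi}$, it follows that
$$\mathbb E(1-\mu)_+=(1+o(1))\pi_0,\qquad\mathbb P(1\le\mu\le2)=(2+o(1))\pi_0.$$

Markov's inequality gives $\mathbb P(U_1=0\,|\,U_T)\ge(1-\mu)_+$. We claim that this conditional probability is also at least a constant $c'>0$ when $1\le\mu\le2$.

Let $t_*$ be the first $t$ with $\sigma_t\ge2\sigma_1$. For $2\le t\le t_*$, the numbers $1-a_t$ are positive and uniformly $o(1)$, and their sum is $\log2+o(1)$. When $\mu\le2$, the conditional mean of $U_{t_*}$ is at most $4+o(1)$. Hence $U_{t_*}\le8$ with conditional probability at least $1/2$.

From a state $k\in\{1,\dots,8\}$, the chain moves to $k-1$ with probability $(1-a_t)k\ge1-a_t$, and otherwise stays put. A sum of independent Bernoulli$(1-a_t)$ variables over these steps tends to Poisson$(\log2)$, so it is at least $8$ with probability bounded below. This proves the claim.

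Thus $\mathbb P(U_1=0)\ge(1+c')\pi_0$ for large $T$ and small $\delta$. Under $\overline q_1$, a coordinate vanishes with probability at most $\pi_0$. Put $d'=\min\{d,\lfloor1/\delta\rfloor\}$, and consider the event that none of the first $d'$ coordinates vanishes. It gives
$$\mathsf{TV}(p_1,\overline q_1)\ge(1-\pi_0)^{d'}-\big(1-(1+c')\pi_0\big)^{d'}\gtrsim d'\delta\gtrsim\min\{1,d\delta\}.$$

**Part (b).** With probability at least $1-e^{-d/2}$, the Gaussian seed has norm at most $2\sqrt d$. The grid cells meeting that ball lie inside the ball of radius $3\sqrt d$, whose volume is at most $(3\sqrt{2\pi e})^d\le12.4^d$.

With deterministic rounding, $Y_1$ is a function of $Y_T$. It therefore lies in a fixed set of at most $(12.4/L_T)^d$ points with probability at least $1-e^{-d/2}$. Each point has $\overline q_1$-mass at most $(L_1/(40\sqrt{\alpha_1}))^d\le(L_T/34)^d$. The whole set thus has $\overline q_1$-mass at most $e^{-d}$, which proves the claim. ∎
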